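# The Price of a Prior: Matching Regret Bounds for Thompson Sampling in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Neu, Olkhovskaya, Papini and Schwartz (2022) bounded the Bayesian regret of Thompson sampling in $K$-armed contextual bandits by $\sqrt{2KTH}$, where $H$ is the entropy of the prior. We determine the worst-case Bayesian regret in their model for each prior separately. For every countably supported prior and all $K$ and $T$, one explicit formula gives, up to universal constants, the regret of both Thompson sampling and the best possible algorithm. We also find the leading constant at long horizons in two regimes: the regret is $\sqrt{(K-1)TH/2}$ for priors of large entropy, and $\sqrt T\sum_i\sqrt{q_i}$ for diffuse priors with at most $K$ atoms $q_i$. In particular, finite entropy is necessary for $O(\sqrt T)$ regret. For logistic bandits with Lipschitz logits, the sharp rate is governed by the information dimension of the prior. By duality, we characterize the achievable regret profiles in bandits with expert advice, and show that the minimax pseudo-regret of the $K$-armed bandit against adaptive adversaries is $(1+o(1))\sqrt{KT}$ as $K$ and $T/K$ grow.

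## 1 Introduction

A main attraction of Thompson sampling (Thompson, 1933) is that it uses prior knowledge. Russo and Van Roy (2016) quantified this through regret bounds that scale with the entropy of the optimal action. Neu et al. (2022) carried their method over to adversarially chosen contexts by measuring information about the model parameter. For $K$ actions, binary losses and a prior $Q$, they obtained the bound $\sqrt{2KTH(Q)}$ for any likelihood.

This bound assigns a cost to every prior, and we ask whether that cost is the right one. There is reason for doubt. With full information, one can have regret $O(\sqrt{T(1+\log(1/Q(\theta)))})$ against all $\theta$ at once (Orabona and Pál, 2016). The prior average of this quantity can be of order $\sqrt T$ even when the entropy is infinite.

Most known lower bounds concern uniform priors. For $N$ models, Agarwal et al. (2012) proved a bound of order $\sqrt{KT\log N/\log K}$. For $N$ experts, Chase, Ito and Mehalel (2025), building on Ito (2024), matched the $\sqrt{KT\log(N/K)}$ upper bound of Kale (2014). Unequal treatment of hypotheses is understood up to constants for bandits without contexts (Lattimore, 2015), and up to logarithms for nested policy classes (Marinov and Zimmert, 2021). Liu and Li (2016) study how Thompson sampling depends on the prior mass of the true model, and Shufaro, Benor and Mannor (2026) give entropy-dependent bounds for finitely many policies with a logarithmic gap. None of these results determines the regret for an arbitrary prior.

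Our main result does so, and shows that **Thompson sampling is worst-case optimal up to a universal constant for every prior, number of actions and horizon**. The $K$ likeliest parameters contribute through the square roots of their probabilities, and the others through a truncated entropy. We obtain sharp constants when the entropy is large, when there are at most $K$ atoms, and for the Lipschitz logistic model of Neu et al. The results also have frequentist consequences. For adversarial bandits, they improve the $\sqrt{2KT}$ bound of Lattimore and Szepesvári (2019), the best we know of, to $\sqrt{(K-1)T}$, with an asymptotically matching lower bound for adaptive adversaries.

Section 2 fixes the model and Section 3 explains the formula. The results are in Section 4 and the main proof is in Section 5. Section 6 lists open problems, and Appendix A contains the remaining proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\log_+y=(\log y)_+$. The function $\psi(y)=\min\{y,\sqrt y\}$ is increasing and subadditive on $[0,\infty)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

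## 2 Preliminaries

We use the model of Neu et al. (2022), with $K\ge2$ actions. A parameter $\theta^\star$ is drawn from a known prior $Q$. In round $t$, an adversary picks a context $X_t$. It may use the past contexts, actions and losses, but it does not see $\theta^\star$. The learner picks $A_t\in[K]$ and observes a Bernoulli loss with mean $\ell(\theta^\star,X_t,A_t)$.

Write $\ell_t(\theta,a)=\ell(\theta,X_t,a)$, and let $a_t(\theta)$ be the first action minimizing it. The Bayesian regret is
$$R_T=\mathbb E\sum_{t=1}^T\bigl(\ell_t(\theta^\star,A_t)-\ell_t(\theta^\star,a_t(\theta^\star))\bigr).$$
Let $\mathbb E_t$ denote expectation given the history and $X_t$, let $Q_t$ be the corresponding posterior, and put $\bar\ell_t(a)=\mathbb E_t\,\ell_t(\theta^\star,a)$. Thompson sampling (TS) draws $\theta_t\sim Q_t$ and plays $a_t(\theta_t)$. We write $p_t(a)$ for its probability of playing $a$.

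An *environment* consists of a context space, a function $\ell$ and a strategy for the adversary. Define
$$V_T(Q)=\sup_{\text{environments}}\ \inf_{\text{algorithms}}R_T,\qquad V_T^{\rm TS}(Q)=\sup_{\text{environments}}R_T(\mathrm{TS}).$$
The algorithm in $V_T$ knows the horizon and the adversary's strategy, while TS uses neither. Clearly $V_T\le V_T^{\rm TS}$.

In our lower bounds, a context is simply a table of mean losses indexed by $(\theta,a)$. It is a deterministic function of the past actions and losses, so finitely many contexts suffice.

Except in Section 4.2 and its proof, the prior has countable support. We label the parameters $1,2,\dots$ so that their probabilities satisfy $q_1\ge q_2\ge\cdots$, padding with zeros if needed.

## 3 Regret, entropy, and rank

We first explain informally why bandit feedback changes the cost of a prior. Consider a family of $e^h$ parameters with total probability $w$. Suppose that one action is worse than a safe action by $\varepsilon$, except that in each round a changing part of the family predicts that it is better by $\varepsilon$. Ignoring the action costs about $w\varepsilon T$. Checking the family takes about $h/\varepsilon^2$ plays and costs $h/\varepsilon$. This second cost is paid *whether or not the family contains the truth*. Balancing the two gives $\sqrt{wTh}$, where full information would give $w\sqrt{Th}$.

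The adversary can run $K-1$ such tests in parallel. Giving each of the likeliest parameters its own action yields a sum of terms $\sqrt{Tq_i}$. The remaining parameters must share actions and time, and the best division of time among families turns the terms $\sqrt{wTh}$ into the square root of an entropy. Finally, the learner can disregard parameter $i$ at cost $Tq_i$. This suggests the quantity $F_T(Q)=F^{\rm head}+F^{\rm tail}$, where
$$F^{\rm head}=\sum_{i=2}^K\psi(Tq_i),\qquad
F^{\rm tail}=\inf_{r>0}\left\{r+T\sum_{i>K}q_i\min\left\{1,\frac{K\log(ei/K)}{r}\right\}\right\}.$$
For a fixed prior of finite entropy and large $T$, this is of order
$$\sqrt T\sum_{i=2}^K\sqrt{q_i}+\sqrt{KT\sum_{i>K}q_i\log(ei/K)}.$$

## 4 Main results

Our first theorem holds with no restriction on the prior probabilities or the horizon.

**Theorem 1.** *There is a universal constant $c>0$ such that, for all $K\ge2$, all $T\ge1$ and every countably supported prior $Q$,*
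$$c\,F_T(Q)\le V_T(Q)\le V_T^{\rm TS}(Q)\le2F_T(Q).$$

The proof is in Section 5. Three examples show its range.

- The uniform prior on $N\ge2K$ points gives the familiar order $\min\{T,\sqrt{KT\log(N/K)}\}$.
- For $q_i\propto i^{-3}$, the regret is of order $\sqrt T$ for every $K$. The entropy bound is then loose by a factor of $\sqrt K$.
- Suppose $K$ is fixed and $\sum_{i>n}q_i$ is of order $(\log n)^{-\alpha}$ with $0<\alpha\le1$, so that the entropy is infinite. The regret is of order $T^{1/(1+\alpha)}$ for $\alpha<1$, and $\sqrt{T\log T}$ for $\alpha=1$.

### 4.1 Sharp constants

When the entropy is large compared with $\log K$, it determines the long-horizon regret including the constant, whatever the shape of the prior.

**Theorem 2.** *For every $Q$, we have $V_T^{\rm TS}(Q)\le\sqrt{(K-1)TH(Q)/2}$. Conversely, for each $\delta\in(0,1)$ there is a constant $H_\delta$, depending only on $\delta$, such that for all $K$ and $Q$,*
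$$\liminf_{T\to\infty}\frac{V_T(Q)}{\sqrt T}\ge(1-\delta)\sqrt{\frac{K-1}{2}\bigl(H(Q)-\log K-H_\delta\bigr)_+}.$$
*In particular, $V_T(Q)=O(\sqrt T)$ if and only if $H(Q)<\infty$.*

The upper bound is a small refinement of known information-ratio bounds (Russo and Van Roy, 2016; Gouverneur et al., 2023), and the new part is the converse. At the other extreme, both sides require new arguments.

**Theorem 3.** *For every $Q$, we have $V_T^{\rm TS}(Q)\le\sqrt T\sum_i\sqrt{q_i(1-q_i)}$. If $Q$ has at most $K$ atoms, then for all $\eta\in(0,1/8]$,*
$$V_T(Q)\ge\sqrt{(1-16\eta^2)T}\,\Bigl(\sum_i\sqrt{q_i}-1\Bigr)-\frac K\eta\Bigl(1+\log\Bigl(1+\frac TK\Bigr)\Bigr).$$

For such priors, all limit points of $V_T/\sqrt T$ and $V_T^{\rm TS}/\sqrt T$ thus lie between $\sum_i\sqrt{q_i}-1$ and $\sum_i\sqrt{q_i}$.

### 4.2 Continuous priors and logistic bandits

Let $Q$ be a prior on $\mathbb R^d$ with bounded support. Let $\ell(\theta,x,a)=1/(1+e^{-f_\theta(x,a)})$, where the logit $f_\theta(x,a)$ is $C$-Lipschitz in $\theta$. Neu et al. proved a bound of order $\sqrt{KdT\log T}$ for this model, and asked whether the dependence on $K$ in their logistic results can be reduced substantially.

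Let $H^{(\varepsilon)}$ be the entropy of the cube containing $\theta^\star$ in the standard grid of side $\varepsilon$. The *information dimension* of $Q$ is $D=\lim_{\varepsilon\to0}H^{(\varepsilon)}/\log(1/\varepsilon)$, when this limit exists (Rényi, 1959). It equals $d$ when $Q$ has a density.

**Theorem 4.** *Fix $K$, $C>0$ and a boundedly supported prior with information dimension $D$. Restrict environments to logistic bandits with $C$-Lipschitz logits. Then both $V_T(Q)$ and $V_T^{\rm TS}(Q)$ equal*
$$\tfrac12\sqrt{(K-1)\,D\,T\log T}+o\bigl(\sqrt{T\log T}\bigr).$$

For general Lipschitz logits, the factor $\sqrt K$ is therefore unavoidable for every prior with $D>0$. The theorem gives no lower bound for linear logits.

### 4.3 Beyond Bayesian regret

In *bandits with expert advice* (Auer et al., 2002), each of $N$ experts recommends an action in each round. An adaptive adversary chooses the recommendations and a hidden loss vector in $[0,1]^K$. The regret against expert $i$ is the expected difference between the total losses of the learner and of that expert.

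The adversarial $K$-armed bandit is the case where $N=K$ and expert $i$ always recommends $i$. Its pseudo-regret is the largest of the $K$ regrets. Let $R^*_{K,T}$ be the minimax pseudo-regret.

**Corollary 1.** *For all $K$ and $T$, we have $R^*_{K,T}\le\sqrt{(K-1)T}$. As $T/K\to\infty$, uniformly in $K$,*
$$R^*_{K,T}\ge(1-o(1))(\sqrt K-1)\sqrt T.$$
*Hence $R^*_{K,T}/\sqrt{KT}\to1$ when $K\to\infty$ and $T/K\to\infty$.*

Because Theorem 1 covers all priors, it also determines how unevenly experts can be treated. Call $0<B_1\le\dots\le B_N$ *admissible* if
$$\sum_{\substack{2\le i\le\min\{K,N\}\\B_i<T}}\frac T{B_i}\le B_1
\qquad\text{and}\qquad
B_i\ge\min\left\{T,\frac{KT\log(ei/K)}{B_1}\right\}\ \text{ for }K<i\le N.$$

**Corollary 2.** *If $B$ is admissible, some algorithm has regret at most $5B_i$ against each expert $i$, for every adversary. If $B$ is not admissible, every algorithm has regret at least $c'B_i$ for some $i$, in some environment of Section 2 whose true parameter is $i$. Here $c'>0$ is universal.*

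The first condition is the frontier of Lattimore (2015), up to constants. The second is a trade-off of the kind found by Marinov and Zimmert (2021), here with no logarithmic gap.

## 5 Analysis

### 5.1 The proof of the upper bound in Theorem 1

We divide the regret among the parameters and use different potentials for different ranks. Potentials other than entropy were brought to this kind of analysis by Lattimore and Szepesvári (2019) and Bubeck and Sellke (2020).

Put $\Delta_t(i)=\bar\ell_t(a_t(i))-\ell_t(i,a_t(i))$. The conditional expected loss of TS is $\sum_iQ_t(i)\bar\ell_t(a_t(i))$, so
$$R_T=\sum_iR^{(i)},\qquad R^{(i)}=\mathbb E\sum_{t=1}^TQ_t(i)\Delta_t(i).$$
We will use that $Q_t(i)$ is a martingale and that $p_t(a_t(i))\ge Q_t(i)$.

**Lemma 1.** *For every $i$, $R^{(i)}\le\psi\bigl(Tq_i(1-q_i)\bigr)$.*

*Proof.* Let $z=Q_t(i)$ and $z'=Q_{t+1}(i)$. Rounds with $z\in\{0,1\}$ contribute nothing, so assume $0<z<1$. Let $y\in[-1,1]$ be the posterior mean loss of $a_t(i)$ given $\theta^\star\ne i$, minus its mean loss given $\theta^\star=i$. Then $z\Delta_t(i)=z(1-z)y$. By concavity, $\mathbb E[z(1-z)]\le q_i(1-q_i)$, which gives $R^{(i)}\le Tq_i(1-q_i)$.

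Now let $g(z)=\sqrt{z(1-z)}$. Fix the action played, and let $P_1$ and $P_0$ be the laws of its loss given $\theta^\star=i$ and $\theta^\star\ne i$. By Bayes' rule, the conditional mean of $g(z')$ is
$$g(z)\sum_{l\in\{0,1\}}\sqrt{P_1(l)P_0(l)}.$$
The sum is at most $\sqrt{1-\mathrm{TV}(P_1,P_0)^2}$. This equals $\sqrt{1-y^2}$ for the action $a_t(i)$, which is played with probability at least $z$. Thus, for $\tau\ge0$,
$$\begin{aligned}
z\Delta_t(i)+\sqrt\tau\,\mathbb E_tg(z')
&\le g(z)\Bigl(g(z)y+z\sqrt\tau\sqrt{1-y^2}+(1-z)\sqrt\tau\Bigr)\\
&\le g(z)\Bigl(z\sqrt{\tau+(1-z)/z}+(1-z)\sqrt\tau\Bigr)&&\text{(Cauchy–Schwarz)}\\
&\le g(z)\sqrt{\tau+1}&&\text{(Jensen)}.
\end{aligned}$$
Taking $\tau=T-t$ and telescoping gives $R^{(i)}\le\sqrt T\,g(q_i)$. ∎

**Lemma 2.** *For every finite $I\subseteq\{K+1,K+2,\dots\}$,*
$$\sum_{i\in I}R^{(i)}\le\sqrt{2KT\sum_{i\in I}q_i\log(ei/K)}.$$

*Proof.* Assume $w=Q(I)>0$ and set $\beta=w/K$. With $H_2$ the binary entropy, define the nonnegative concave function
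$$\phi(z)=(z+\beta)H_2\Bigl(\frac z{z+\beta}\Bigr)=z\log\Bigl(1+\frac\beta z\Bigr)+\beta\log\Bigl(1+\frac z\beta\Bigr).$$
Let $z=Q_t(i)>0$, $z'=Q_{t+1}(i)$, $a=a_t(i)$ and $p=p_t(a)$. Consider a bit that selects $\mathrm{Ber}(\ell_t(i,a))$ with probability $z/(z+\beta)$ and $\mathrm{Ber}(\bar\ell_t(a))$ otherwise. By Bayes' rule, playing $a$ decreases $\phi$ in expectation by $z+\beta$ times the mutual information between this bit and a draw from the selected law. Other actions cannot increase $\phi$ in expectation. Pinsker's inequality therefore gives
$$\phi(z)-\mathbb E_t\phi(z')\ge\frac{2pz\beta}{z+\beta}\Delta_t(i)^2.$$
For $\gamma>0$, completing the square and using $z\le p$ yields
$$z\Delta_t(i)\le\gamma\bigl(\phi(z)-\mathbb E_t\phi(z')\bigr)+\frac1{8\gamma}\Bigl(\frac zp+\frac z\beta\Bigr).$$
The terms $z/p$ sum to at most $K$ over $i\in I$, and the terms $z/\beta$ sum to $K$ in expectation. Hence
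$$\sum_{i\in I}R^{(i)}\le\gamma\sum_{i\in I}\phi(q_i)+\frac{KT}{4\gamma}.$$

We have $\phi(q_i)\le q_i+q_i\log(1+\beta/q_i)$. Applying $\log v\le\log y+v/y-1$ with $y=(i/K)^2$ gives
$$\phi(q_i)\le2q_i\log(i/K)+(q_i+\beta)K^2/i^2.$$
The last terms sum to at most $w+\beta K=2w$. So $\sum_{i\in I}\phi(q_i)\le2\sum_{i\in I}q_i\log(ei/K)$, and optimizing $\gamma$ finishes the proof. ∎

Fix $r>0$. Apply Lemma 2 to $I=\{i>K:K\log(ei/K)\le r\}$, together with $\sqrt{2v}\le r+v/r$. For the other $i>K$, use $R^{(i)}\le Tq_i$. Minimizing over $r$ shows that $\sum_{i>K}R^{(i)}\le F^{\rm tail}$. Lemma 1 gives $\sum_{i=2}^KR^{(i)}\le F^{\rm head}$.

It remains to bound $R^{(1)}$. With $u_*=\sum_{i>K}q_i$, we have
$$F^{\rm tail}\ge\inf_{r>0}\bigl\{r+Tu_*\min\{1,1/r\}\bigr\}\ge\psi(Tu_*).$$
Therefore $R^{(1)}\le\psi(T(1-q_1))\le F^{\rm head}+\psi(Tu_*)\le F_T(Q)$, and $R_T\le2F_T(Q)$. ∎

### 5.2 The proof of the lower bound in Theorem 1

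The head term needs no contexts and follows from a standard change of measure, as in Lattimore (2015).

**Lemma 3.** $V_T(Q)\ge F^{\rm head}/176$.

*Proof.* For each even $i\le K$ with $q_i>0$, let $\delta_i=\frac14\min\{1,(Tq_i)^{-1/2}\}$. Give action $i$ mean loss $\frac12-\delta_i$ under parameter $i$ and $\frac12+\delta_i$ under all others. All other actions have mean loss $\frac12$. The odd parameters have total mass at least $\frac12$ and share one model. Let $n_i$ be the expected number of plays of action $i$ in that model.

The relative entropy from that model to model $i$ is at most $22n_i\delta_i^2$. If $n_i\le\min\{T/4,1/(176\delta_i^2)\}$, Pinsker's inequality shows that model $i$ plays action $i$ at most $T/2$ times in expectation, so it contributes at least $q_i\delta_iT/2$ to $R_T$. In any case, the plays of $i$ under odd parameters contribute at least $\delta_in_i/2$. Index $i$ therefore accounts for at least
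$$\min\Bigl\{\frac{q_i\delta_iT}8,\frac1{352\delta_i}\Bigr\}\ge\frac{\psi(Tq_i)}{88}.$$
These contributions are disjoint, and the even indices carry at least half of $F^{\rm head}$. ∎

**Tests that preserve mass.** For the tail term, we attach disjoint finite sets of parameters, called *cells*, to actions. This layout resembles the batches of Ito (2024) and Chase et al. (2025). We split each cell according to the current posterior, as in feedback coding (Horstein, 1963), and do so in a way that never changes the posterior mass of the cell. Cells of very different masses and entropies can then be analyzed separately.

Action $K$ always has mean loss $\frac12$. Each action $j<K$ is either idle, with mean loss $\frac12$, or tests a cell $G$. A test uses a subset $S\subseteq G$ with $\pi=Q_t(S)/Q_t(G)\le\frac12$ and a small $\varepsilon>0$, and sets
$$\ell_t(i,j)=\frac12+\frac\varepsilon2-\varepsilon\bigl(\mathbf 1_S(i)-\pi\mathbf 1_G(i)\bigr).$$
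The posterior mean of this loss is $(1+\varepsilon)/2$, which is also its value for every $i\notin G$. Playing $j$ therefore changes the posterior only inside $G$, and $Q_t(G)=Q(G)$ at all times.

Under $i\in S$, action $j$ beats action $K$ by $\varepsilon(\frac12-\pi)$. Since the cells are disjoint, the posterior expected regret of the action played is at least the sum, over the tested cells, of the *charges*
$$Q(G)\,\pi\varepsilon\Bigl(\frac12-\pi\Bigr)+\frac\varepsilon2\mathbf 1\{A_t=j\}.\tag{1}$$

**Lemma 4.** *Let $0<\eta\le1/20$ and $h\ge\eta^{-3}$. Suppose $Q(G)\ge w>0$ and $q_i\le e^{-h}Q(G)$ for all $i\in G$. Give $G$ one action for a block of $\tau$ rounds. For each bound below, the adversary has a strategy whose expected total charge to $G$, against any algorithm, is at least that bound:*

*(a) $\frac{\eta^2}3\min\{w\tau,h\}$;*

*(b) $(1-12\eta)\sqrt{w\tau h/2}$, provided $w\tau\ge\eta^{-6}h$. This strategy uses only $\varepsilon\le\eta^{-2}\sqrt{h/(w\tau)}$.*

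*Proof.* Let $\nu$ be the current posterior conditioned on $G$. If $\max_i\nu(i)>\eta$, the adversary abandons the cell. Otherwise it forms $S$ by adding members of $G$ in increasing order of $\nu$ until their mass reaches $\eta$. Then $\eta\le\pi\le2\eta$.

We keep a clock that advances by $2\varepsilon^2\pi$ whenever the cell's action is played. Both strategies will have $\varepsilon\le\eta$ and will keep the clock at most $g=(1-5\eta)h$. We first show that any such strategy abandons the cell with probability at most $\eta$.

A play multiplies $\nu(i)$ by a likelihood ratio $f_i$. With $x_i=\varepsilon(\mathbf 1_S(i)-\pi)$, this ratio has mean one and variance $4x_i^2/(1-\varepsilon^2)$, and satisfies $|f_i-1|\le3\eta$. Taylor's theorem gives
$$\mathbb Ef_i^{1+\eta}\le1+\frac{\eta(1+\eta)}{2(1-3\eta)}\cdot\frac{4x_i^2}{1-\eta^2}\le1+\frac{2\eta x_i^2}{1-4\eta}.$$
Let $Z=\sum_i\nu(i)^{1+\eta}$. Since $S$ consists of the lightest members, its mass under the weights $\nu(i)^{1+\eta}/Z$ is at most $\pi$. The average of $x_i^2$ under these weights is thus at most $\varepsilon^2\pi(1-\pi)$. It follows that
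$$Z\exp\Bigl(-\frac{\eta\cdot\text{clock}}{1-4\eta}\Bigr)$$
is a nonnegative supermartingale. Its initial value is at most $e^{-\eta h}$, and abandonment requires $Z\ge\eta^2$. By the maximal inequality, abandonment has probability at most
$$\eta^{-2}\exp\Bigl(-\eta h+\frac{\eta g}{1-4\eta}\Bigr)\le\eta^{-2}e^{-\eta^2h}\le\eta.$$
Charges are nonnegative, so it suffices to bound them on paths without abandonment.

(a) Use $\varepsilon=\eta$ until the block ends or the clock exceeds $g/2$. Every such round is charged at least $0.4w\eta^2$. A play is charged $\eta/2$ and advances the clock by at most $4\eta^3$, so passing $g/2$ costs at least $h$. The total is at least $0.4\eta^2\min\{w\tau,h\}$, and multiplying by $1-\eta$ proves (a).

(b) Let $\tau'$ be the number of rounds left, including the current one, and let $g'$ be $g$ minus the clock. As long as $\tau'>\eta^2\tau$ and $g'>\eta^2g$, use
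$$\varepsilon=\frac1\pi\sqrt{\frac{g'}{2w\tau'}}\le\eta^{-2}\sqrt{\frac h{w\tau}}\le\eta.$$
Let $\alpha$ and $\beta$ be the relative decreases of $\tau'$ and $g'$ in this round. Both are at most $\eta$, since $\alpha\le1/(\eta^2\tau)$ and $\beta\le4\eta/g$. In particular, the clock stays below $g$.

Put $P=\sqrt{w\tau'g'/2}$. The choice of $\varepsilon$ gives $w\pi\varepsilon=P\alpha$ and $\varepsilon\mathbf 1\{A_t=j\}=P\beta$. So the charge (1) is at least $(1-4\eta)P(\alpha+\beta)/2$. The decrease of $P$ is
$$P\Bigl(1-\sqrt{(1-\alpha)(1-\beta)}\Bigr)\le\frac{P(\alpha+\beta)}{2(1-\eta)}.$$
When the strategy stops, $P$ is at most $\eta$ times its initial value. The expected charge is therefore at least $(1-4\eta)(1-\eta)^3\sqrt{w\tau g/2}$, which implies (b). ∎

**Cutting a prior into cells.** Let $u_i=\sum_{k\ge i}q_k$, and define $q(u)=q_i$ for $u\in(u_{i+1},u_i]$. This function is nondecreasing on $(0,1]$, and $\int_0^1\log(1/q(u))\,du=H(Q)$. For $0<\eta\le1/20$, set
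$$M=\frac{\exp(\eta^{-3})}{\eta(1-\eta)^2},\qquad E(\xi)=\int_\xi^1\log_+\frac{u}{MKq(u)}\,du,$$
with $E(\xi)=0$ for $\xi\ge1$.

**Lemma 5.** *(a) For $\eta=1/20$ and all $\xi>0$, we have $V_T(Q)\ge c_1\min\{T\xi,\sqrt{KTE(\xi)}\}$, where $c_1>0$ is universal.*

*(b) Let $0<\eta\le1/20$, $0<\xi<1$ and $\Lambda=\log(1/q(\xi/2))$. If $T\ge8\eta^{-8}K\Lambda/\xi^2$, then*
$$V_T(Q)\ge(1-14\eta)\sqrt{(K-1)TE(\xi)/2}.$$
*This holds in an environment whose mean losses are all within $3\eta^{-3}\xi^{-1}\sqrt{K\Lambda/T}$ of $\frac12$.*

*Proof.* Assume $E(\xi)>0$ and put $\zeta=1-\eta$. For each $m\ge1$ with $\zeta^{m-1}>\xi$, divide $(\zeta^{m+1},\zeta^m]$ into $K-1$ equal intervals. Each interval defines a cell, consisting of the $i$ whose $u_i$ lies in it. Let
$$w_m=\frac{\eta\zeta^{m+1}}{K-1},\qquad h_m=\log\frac{w_m}{q(\zeta^m)},$$
and keep only the levels $m$ with $h_m\ge\eta^{-3}$.

Every atom in a cell of level $m$ has mass at most $q(\zeta^m)$. The cell's mass is at least the interval length $w_m/\zeta$ minus $q(\zeta^m)$, and hence at least $w_m$. So Lemma 4 applies with $(w,h)=(w_m,h_m)$.

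For $u\in(\zeta^m,\zeta^{m-1}]$, we have $h_m\ge\eta^{-3}+\log\frac u{MKq(u)}$. Wherever the integrand of $E$ is positive on this interval, level $m$ is therefore kept and $h_m$ dominates the integrand. The interval has length $(K-1)w_m/\zeta^2$. With $W=\sum_mw_mh_m$ over the kept levels, and using $h_m\le\Lambda$, we get
$$\zeta^2E(\xi)\le(K-1)W\le\Lambda,\qquad w_m\ge w_0:=\frac{\eta\xi}{2(K-1)}.\tag{2}$$
The adversary gives each kept level a block of $\tau_m$ rounds and tests its $K-1$ cells in parallel.

(a) For $\eta=1/20$, the two parts of Lemma 4 give each cell a charge $\gtrsim\min\{w_m\tau_m,\sqrt{w_m\tau_mh_m}\}$. Let $\sigma=\min\{w_0,\sqrt{W/T}\}$. The numbers $w_mh_m/\sigma^2$ are at least one and sum to at least $T$. We can thus choose integers $0\le\tau_m\le2w_mh_m/\sigma^2$ with sum $T$. Each cell then has charge $\gtrsim\sigma\tau_m$, so $V_T\gtrsim(K-1)T\sigma$. Now apply (2).

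(b) Take $\tau_m=\lfloor Tw_mh_m/W\rfloor$. By (2),
$$\frac{Tw_m^2}W\ge\frac{T\eta^2\xi^2}{4K\Lambda}\ge2\eta^{-6}.$$
Hence $\tau_m\ge\zeta Tw_mh_m/W$, and Lemma 4(b) applies and gives the stated bound on the mean losses. The charges sum to at least $(1-12\eta)(K-1)\sqrt{\zeta TW/2}$. Apply (2) again. ∎

**Completing the proof.** Write $V=V_T(Q)$. By Lemma 3, it suffices to show that $F^{\rm tail}\lesssim V$. If $V=0$, that lemma gives $q_2=0$ and there is nothing to prove. Otherwise take $\eta=1/20$, $\xi=2V/(c_1T)$ and $E=E(\xi)$. Lemma 5(a) then forces $\sqrt{KTE}\le V/c_1$.

Recall that $u_*=u_{K+1}$. For $i>K$, set $L(u)=\log(ei/K)$ on $(u_{i+1},u_i]$. Let $J=\int_\xi^{u_*}L(u)\,du$, or $J=0$ if $u_*\le\xi$. The definition of $F^{\rm tail}$ gives
$$F^{\rm tail}\le\min\bigl\{Tu_*,\ T\xi+2\sqrt{KTJ}\bigr\}.\tag{3}$$
Since $(i-K)q_i\le u_*$, we have $i/K\le1+u_*/(Kq_i)$, and so
$$L(u)\le1+\log(1+M)+\log\frac{u_*}u+\log_+\frac u{MKq(u)}.$$
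Integrating shows that $J\lesssim u_*+E$. Moreover, the integrand of $E$ is at least one when $eMKq_K\le u\le u_*$, so $u_*\le\xi+eMKq_K+E$. Both $u_*$ and $J$ are thus $\lesssim\max\{\xi,E,Kq_K\}$. We apply (3) according to which of the three is largest.

- If it is $\xi$, then $F^{\rm tail}\lesssim T\xi\lesssim V$.
- If it is $E$, then $F^{\rm tail}\lesssim T\xi+\sqrt{KTE}\lesssim V$.
- If it is $Kq_K$, then $F^{\rm tail}\lesssim T\xi+K\psi(Tq_K)\le T\xi+2F^{\rm head}\lesssim V$.

This proves Theorem 1. ∎

## 6 Conclusion

We have determined the worst-case Bayesian regret of every countably supported prior, and found that Thompson sampling attains it up to a constant. Shannon entropy gives the exact long-horizon cost when it is large, and Theorem 1 supplies its replacement in the other regimes.

Several questions remain. Our constant $c$ is very small, and we do not know the leading constant in intermediate cases such as the uniform prior on $2K$ points. Apart from Lemma 3, the lower bounds use adversaries that react to past observations, so the corresponding values for oblivious or i.i.d. contexts are not settled here. Finally, all our lower bounds take a worst case over likelihoods. It would be interesting to have a formula for each prior when the likelihood is structured, as with linear logits.

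## A Omitted proofs

### A.1 The proof of Theorem 2

Let $v_a$ be the posterior variance of $\ell_t(\theta^\star,a)$. The conditional regret of TS in round $t$ is
$$\sum_a\mathrm{Cov}_t\bigl(\mathbf 1\{a_t(\theta^\star)=a\},-\ell_t(\theta^\star,a)\bigr)
\le\sum_a\sqrt{p_t(a)(1-p_t(a))v_a}
\le\sqrt{(K-1)\sum_ap_t(a)v_a}.$$
By Pinsker's inequality, the information gained about $\theta^\star$ in this round is at least $2\sum_ap_t(a)v_a$. So the lifted information ratio is at most $(K-1)/2$. As in Neu et al. (2022), Cauchy–Schwarz and the chain rule give, for any prior,
$$R_T\le\sqrt{\tfrac{K-1}2\,T\,I(\theta^\star;\mathcal F_T)},\tag{4}$$
where $\mathcal F_T$ is the whole history. The mutual information is at most $H(Q)$.

For the converse, take $\eta=\delta/20$ in Lemma 5(b), let $T\to\infty$, and then let $\xi\downarrow0$. Monotone convergence gives
$$E(\xi)\uparrow E(0)\ge\int_0^1\log\frac u{MKq(u)}\,du=H(Q)-\log K-\log(eM).$$
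This proves the claim with $H_\delta=\log(eM)$, including when $H(Q)=\infty$. ∎

### A.2 The proof of Theorem 3

The upper bound is the sum of the bounds in Lemma 1.

For the lower bound, identify the parameters with the actions, and let $s(z)=\sum_{i\le K}\sqrt{z_i}$. Put
$$\kappa=\frac1{1-16\eta^2},\qquad\gamma_\tau=\sqrt{\frac{\tau+K}\kappa}.$$
In round $t$, write $z=Q_t$, $\tau=T-t$, $b=\kappa\gamma_\tau$ and $w_a=z_a^{3/2}/\sum_iz_i^{3/2}$. Call $a$ *active* if $\sqrt{z_a}\ge1/(\eta b)$. For active $a$, set
$$x_a(i)=\frac{\sqrt{z_i}\,(\mathbf 1\{i=a\}-w_a)}{b\,z_a},\qquad c_a=\frac{1-w_a}{2b\sqrt{z_a}}.$$
For inactive $a$, set both to zero. The adversary chooses $\ell_t(i,a)=\frac12+c_a-x_a(i)$.

For active $a$, the inequality $z_a\sqrt{z_i}\le\sum_kz_k^{3/2}$ gives $|x_a(i)|\le1/(b\sqrt{z_a})\le\eta$. All mean losses are thus within $2\eta$ of $\frac12$. Also $\sum_iz_ix_a(i)=0$, so $\bar\ell_t(a)=\frac12+c_a$.

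If $a$ is played, $\sqrt{z_i}$ is multiplied in expectation by
$$\cos\Bigl(\arcsin\sqrt{\ell_t(i,a)}-\arcsin\sqrt{\bar\ell_t(a)}\Bigr)\ge1-\frac\kappa2x_a(i)^2.$$
Here we used that $y\mapsto\arcsin\sqrt y$ has derivative at most $\sqrt\kappa$ on the relevant interval. The expected decrease of $s$ is therefore at most
$$\frac\kappa2\sum_i\sqrt{z_i}\,x_a(i)^2=\frac{c_a}{\gamma_\tau}.$$

The posterior expected loss of $a$, minus that of the action $\theta^\star$, equals
$$c_a+\sum_iz_i(x_i(i)-c_i)
=c_a+\sum_{i\text{ active}}\frac{\sqrt{z_i}(1-w_i)}{2b}
\ge c_a+\frac{s(z)-1}{2b}-\frac K{2\eta b^2}.$$
Let $r_t$ be this difference averaged over the learner's action. Since $\gamma_{\tau+1}\le\gamma_\tau+1/(2b)$ and $s\ge1$,
$$r_t+\gamma_\tau\,\mathbb E_t[s(Q_{t+1})-1]\ge\gamma_{\tau+1}(s(Q_t)-1)-\frac K{2\eta(\tau+K)}.$$
Sum over $t$. The terminal term is at most $\gamma_0\sqrt K\le K$, and $\sum_{\tau<T}1/(\tau+K)\le1+\log(1+T/K)$. This gives the claimed bound even for the regret against the fixed action $\theta^\star$, and hence for $R_T$. ∎

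### A.3 The proof of Theorem 4

**Upper bound.** Bernoulli laws with logits $u$ and $v$ have relative entropy at most $(u-v)^2/8$. Two parameters in the same cube of side $\varepsilon$ thus induce histories with relative entropy at most $TC^2d\varepsilon^2/8$. Conditioning on the cube gives
$$I(\theta^\star;\mathcal F_T)\le H^{(\varepsilon)}+TC^2d\varepsilon^2/8.$$
For $\varepsilon=T^{-1/2}$, this is $(D/2+o(1))\log T$. Apply (4).

**Lower bound.** Fix $0<\eta\le1/20$ and let $\varepsilon=T^{-1/2+\eta}$. Remove from each cube the points within $\eta\varepsilon/(2d)$ of its boundary. Under a uniformly random shift of the grid, each point is removed with probability at most $\eta$. So for some shift, the remaining set $\Theta'$ has prior mass at least $1-\eta$.

Let $Q'$ be the law of the cube containing $\theta^\star$, given $\theta^\star\in\Theta'$. For large $T$, the number $n$ of cubes meeting the support satisfies $\log n\le d\log T$. Shifting the grid changes the entropy by at most $d\log2$, and conditioning on $\Theta'$ lowers it by at most $\log2+\eta\log n$. Since $D\le d$,
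$$H(Q')\ge(D/2-2\eta d-o(1))\log T.$$

Apply Lemma 5(b) to $Q'$ with $\xi=\eta$. For this prior $q(u)\ge u/n$, so $\Lambda=O(\log T)$ and
$$E(\eta)\ge H(Q')-\log(eMK)-\eta\log n\ge(D/2-3\eta d-o(1))\log T.$$
The hypothesis of the lemma holds for large $T$, and the resulting logits have size $O(\sqrt{\log T/T})=o(\varepsilon)$. They are constant on each trimmed cube, and distinct trimmed cubes are at least $\eta\varepsilon/d$ apart. For large $T$, the logits are therefore $C$-Lipschitz on $\Theta'$. The McShane formula $\inf_{\theta'\in\Theta'}\{f_{\theta'}(x,a)+C\|\theta-\theta'\|\}$ extends them to $\mathbb R^d$ with the same constant.

Regret is nonnegative outside $\Theta'$, so every algorithm has Bayesian regret at least $(1-\eta)(1-14\eta)\sqrt{(K-1)TE(\eta)/2}$. Let $T\to\infty$ and then $\eta\to0$. ∎

### A.4 The proofs of Corollaries 1 and 2

We use minimax duality as in Bubeck et al. (2015). By randomized rounding of observed losses, it suffices to treat binary loss vectors. The learner and the adversary then have finitely many deterministic strategies. By the minimax theorem, regret bounds $b_1,\dots,b_N$ are simultaneously achievable if, for every joint law of an expert $\theta^\star$ and an adversary strategy, some algorithm has expected regret at most $\mathbb E\,b_{\theta^\star}$ against $\theta^\star$.

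Fix such a law, and let $Q$ be the marginal of $\theta^\star$. Let $a_t(i)$ be the advice of expert $i$, and let $Q_t$ be the posterior given the history and the current advice. Let $\ell_t(i,a)$ be the conditional mean loss of $a$ given the same information and $\theta^\star=i$. The learner follows an expert drawn from $Q_t$.

Section 5.1 never uses the optimality of $a_t(i)$. The only other change is that observing the advice adds a martingale step to the posterior. The functions $z(1-z)$, $\sqrt{z(1-z)}$ and $\phi$ are concave, so this step cannot increase their expectations. Lemmas 1 and 2 and the bound $2F_T(Q)$ therefore remain valid.

**Corollary 1.** Lemma 1 and Cauchy–Schwarz bound the regret by $\sqrt T\sum_{i\le K}\sqrt{q_i(1-q_i)}\le\sqrt{(K-1)T}$, which gives the upper bound.

For the lower bound, use Appendix A.2 with the uniform prior. Its contexts are functions of past actions and losses, and its comparator is the fixed action $\theta^\star$. Each value of $\theta^\star$ thus defines an adaptive adversary for the $K$-armed bandit. Taking $\eta=(K/T)^{1/4}$, which is at most $1/8$ for large $T/K$, proves the claim. ∎

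**Corollary 2.** Suppose $B$ is admissible. We have $\psi(Tq_i)\le q_iB_i$ if $B_i\ge T$, and $\psi(Tq_i)\le(q_iB_i+T/B_i)/2$ otherwise. Taking $r=B_1$ in $F^{\rm tail}$ gives
$$F_T(Q)\le\tfrac32B_1+\sum_iq_iB_i\le\tfrac52\,\mathbb EB_{\theta^\star}.$$
The last step uses the rearrangement inequality, so it holds however $Q$ orders the experts. Duality gives the bounds $5B_i$.

Now suppose $B$ is not admissible. By Theorem 1, it suffices to find a prior with $\mathbb EB_{\theta^\star}\le\frac32B_1$ and $F_T(Q)\gtrsim B_1$.

If the first condition fails, choose $0\le y_i\le T/B_i$ over the indices in that sum, with $\sum_iy_i=B_1$. Give mass $y_i/(2B_i)$ to each such $i$, and the remainder, which is at least $\frac12$, to parameter 1. Then $\mathbb EB_{\theta^\star}\le\frac32B_1$. Since $T/B_i\ge\max\{1,y_i\}$,
$$F^{\rm head}=\sum_i\psi\Bigl(\frac{Ty_i}{2B_i}\Bigr)\ge\frac{B_1}2.$$

If the second condition fails at $i=n$, spread mass $w=B_1/(2B_n)$ evenly over $2,\dots,n$, and give the rest to parameter 1. Again $\mathbb EB_{\theta^\star}\le\frac32B_1$. Use $F^{\rm head}$ when $n\le2K$, and the ranks above $n/2$ in $F^{\rm tail}$ when $n>2K$. In both cases,
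$$F_T(Q)\gtrsim\min\Bigl\{Tw,\sqrt{KTw\log(en/K)}\Bigr\}\ge\frac{B_1}2.\qquad∎$$
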